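\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ms}{M^\star}
\newcommand{\Ss}{S^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\fb}{f_{\mathrm{bal}}}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{\textbf{No Spurious Local Minima in Robust PCA:\\ Optimal Corruption Level at the Exact Rank}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the landscape of factorized robust PCA, where an adversary corrupts an $\alpha$ fraction of each row and column of a $\mu$-incoherent matrix of rank $r$ and condition number $\kappa$. Ge, Jin and Zheng proved that there are no spurious local minima when $\alpha\lesssim 1/(\mu r\kappa^5)$. We keep their loss, change the regularizer, and show that as soon as $\alpha\lesssim1/(\mu r)$: 1) every local minimum recovers the matrix exactly; 2) a quantitative strict saddle property holds. This corruption level is optimal up to a constant for any method. The result holds for factors with exactly $r$ columns, as well as for every larger width, and it is stable under dense noise. We also show that the threshold for the original objective is of order $1/(\mu r\kappa)$: below it there are no spurious local minima, and above it there can be.
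\end{abstract}

\section{Introduction}

Low rank matrices are commonly estimated by running a local search method on a factorization $UV^\top$. One explanation for the success of this approach is geometric. If every local minimum is global and every other stationary point has a direction of negative curvature, then the starting point and the details of the algorithm matter little. Ge, Jin and Zheng \cite{GJZ} established such a landscape for matrix sensing, matrix completion and robust PCA.

This paper is about the last of these problems. We observe $M_o=\Ms+\Ss$, where $\Ms$ has rank $r$, incoherence $\mu$ and condition number $\kappa$. The matrix $\Ss$ is chosen by an adversary, and at most an $\alpha$ fraction of each of its rows and columns is nonzero. The factorized problem is
\begin{equation}\label{eq:general}
\min_{U,V}\ \ \min_{S\text{ sparse}}\ \frac12\fn{UV^\top+S-M_o}^2+\text{regularizer}(U,V).
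\end{equation}
With the balancing regularizer $\frac18\fn{U^\top U-V^\top V}^2$, Theorem 5 of \cite{GJZ} rules out spurious local minima for $\alpha\lesssim1/(\mu r\kappa^5)$. Recovery itself is possible up to $\alpha\asymp1/(\mu r)$ for every $\kappa$, by convex programming \cite{HKZ,CJSC} or by a specially designed multistage algorithm \cite{NNSAJ}. This leaves a question: {\bf Can a rank-$r$ factorization have a benign landscape up to the corruption level at which recovery becomes impossible?} It can, up to a constant factor.

\begin{theorem}[informal]
There is an explicit regularizer such that, for $\alpha\lesssim 1/(\mu r)$ and factors with any number $k\ge r$ of columns, 1) every local minimum of \eqref{eq:general} satisfies $UV^\top=\Ms$; 2) every other stationary point is a strict saddle. With the balancing regularizer and $k=r$, the same holds for $\alpha\lesssim1/(\mu r\kappa)$, and the factor $\kappa$ is necessary.
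\end{theorem}

Formal statements are in Section~\ref{sec:results}. They improve the robust PCA part of the main theorem of \cite{GJZ}. We make no new claims about matrix sensing or matrix completion.

The obstacle at large $\kappa$ is that $UV^\top$ can spend one of its $r$ components on a sparse spike, which $S$ then cancels for free. A spike may be tiny compared with the top singular value of $\Ms$, so that bounds on the rows of balanced factors do not detect it, and still be much larger than the bottom singular value. We therefore give up balance. Our main regularizer is
\[
\tfrac18\fn{V(U^\top U-I)}^2 .
\]
It asks $U$ to be orthonormal, but only in the directions that $V$ uses. All the singular values are then carried by $V$, and a bound on the rows of $U$ excludes spikes of every size. Unused directions of $U$ remain free to move, and this supplies the negative curvature at saddle points.

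\begin{corollary}[informal]\label{cor:informal}
For $\alpha\lesssim1/(\mu r)$, local search on the rank-$r$ factors recovers $\Ms$ from any starting point in polynomial time.
\end{corollary}

The main text treats exact observations. Dense noise is handled in Appendix~\ref{app:noise}.

\subsection{Related Works}

Convex relaxations of robust PCA were analyzed in \cite{CSPW,CLMW}. For adversarial supports, the optimal order $1/(\mu r)$ was reached in \cite{HKZ,CJSC}. Netrapalli et al.\ \cite{NNSAJ} matched it by alternating projections with a rank that grows in stages. Gradient methods on the factors have been analyzed from a spectral initialization. The analysis of Yi et al.\ \cite{YPCC} needs both $\alpha\lesssim1/(\mu r^{3/2})$ and $\alpha\lesssim1/(\mu r\kappa^2)$, and that of Tong, Ma and Chi \cite{TMC} needs $\alpha\lesssim1/(\mu r^{3/2}\kappa)$. These results do not describe the global landscape of a factorized objective.

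The landscape results of \cite{GLM,GJZ} have since been sharpened for matrix completion \cite{CL,CLM} and for losses with a restricted isometry property \cite{Z,MZ}. For robust PCA, later work has concentrated on the $\ell_1$ loss. Global results there concern rank one \cite{FS,JL}, and Gong, Lai and Ma \cite{GLaM} describe the geometry near the true factors for general rank and random supports. For general rank and adversarial supports, the best global landscape guarantee that we know of in the literature is still that of \cite{GJZ}.

Several of our tools are borrowed. The loss, the device of freezing $S$, and the notion of a pseudo strict saddle come from \cite{GJZ}. The quartic row penalty comes from \cite{GLM}. Bounds for incoherent matrices on sparse supports are standard \cite{NNSAJ,YPCC}, and keeping one factor orthonormal is familiar from alternating minimization \cite{JNS}. The spike in our counterexample is related to the fact that the set of low rank plus sparse matrices is not closed \cite{TTV}.

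\paragraph{Organization} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:framework} gives the framework for the new objective, Section~\ref{sec:balanced} treats the balanced objective, and Section~\ref{sec:runtime} gives the runtime. Most proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

For a matrix $L$, we write $L_i$ for its $i$-th row, and $\|L\|$, $\fn{L}$, $\|L\|_\infty$ for its spectral, Frobenius and entrywise maximum norms. The Frobenius norm of the entries in a set $\Omega$ is $\|L\|_\Omega$, and $\sym(L)=(L+L^\top)/2$. Pairs of matrices carry the Euclidean norm. We write $\|D\|_{(k)}$ for the $\ell_2$ norm of the $k$ largest singular values of $D$. If $L$ has rank at most $k$, then
\[
\ip{D,L}\le\|D\|_{(k)}\fn{L},\qquad \fn{D^\top L}\le\|D\|_{(k)}\|L\|.
\]
The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. For a matrix, $L=O(a)$ means $\fn{L}=O(a)$.

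The target $\Ms\in\R^{d_1\times d_2}$ has rank $r$ and compact SVD $X\Sigma Y^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We put $\kappa=\sigma_1/\sigma_r$ and $d=\max\{d_1,d_2\}$.

\subsection{Optimality Conditions}

Our objectives have the form $f(x)=\min_z g_z(x)$, where $z$ ranges over a compact set and each $g_z$ is twice continuously differentiable.

\begin{definition}
A \textbf{frozen function} of $f$ at $x$ is a function $g=g_z$ for which $z$ attains the minimum at $x$.
\end{definition}

Thus $g\ge f$ everywhere and $g(x)=f(x)$. If $f$ is differentiable at $x$, then $\nabla f(x)=\nabla g(x)$. If $x$ is a local minimum of $f$, it is also one of $g$, so $\nabla g(x)=0$ and $\nabla^2g(x)\succeq0$. We use the following form of the quantitative condition in \cite{GJZ}.

\begin{definition}
The function $f$ is $(\epsilon,\gamma,\zeta)$-\textbf{pseudo strict saddle} if, for every $x$ and every frozen function $g$ at $x$, either $\|\nabla g(x)\|\ge\epsilon$, or $\lambda_{\min}(\nabla^2g(x))\le-\gamma$, or $x$ is within distance $\zeta$ of a global minimum of $f$.
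\end{definition}

\section{Robust PCA and Our Results}\label{sec:results}

\begin{definition}
The matrix $\Ms$ is $\mu$-\textbf{incoherent} if $\|X_i\|^2\le\mu r/d_1$ and $\|Y_j\|^2\le\mu r/d_2$ for all $i,j$. A set of entries is $\alpha$-\textbf{sparse} if it has at most $\alpha d_2$ elements in each row and at most $\alpha d_1$ in each column. We let $\cS_{\alpha,B}$ be the set of matrices $S$ with $\alpha$-sparse support and $\|S\|_\infty\le B$.
\end{definition}

Throughout, $\Ms$ is $\mu$-incoherent. Necessarily $\mu\ge1$, and we may assume $\mu r\le d$.

\subsection{The Optimal Corruption Level}

Let $M_o=\Ms+\Ss$ with $\Ss\in\cS_{\alpha,B}$, where $B<\infty$ is arbitrary. For $U\in\R^{d_1\times k}$ and $V\in\R^{d_2\times k}$, define
\begin{align}
f(U,V)&=\min_{S\in\cS_{\alpha,B}}\frac12\fn{UV^\top+S-M_o}^2+\frac18\fn{V(U^\top U-I)}^2+\lambda Q(U),\label{eq:obj}\\
Q(U)&=\sum_{i=1}^{d_1}\Big(\frac{\|U_i\|}{\rho}-1\Big)_+^4+\min_{\|\bar U\|\le1}\fn{U-\bar U}^4,\qquad \rho=4\sqrt{\frac{\mu r}{d_1}} .\nonumber
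\end{align}
Here $\lambda$ is any number with $\lambda\ge\max_{S\in\cS_{\alpha,B}}\fn{M_o-S}^2$. Dividing $\Ms,\Ss,B$ and $V$ by $\sqrt\lambda$ divides $f$ by $\lambda$ and reduces to the case $\lambda=1$. We state quantitative bounds in this normalization.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, if $\alpha\mu r\le c$, the objective \eqref{eq:obj} has the following properties for every $k\ge r$.
\begin{enumerate}
\item Every local minimum is global and satisfies $UV^\top=\Ms$.
\item Let $\lambda=1$ and $0<\epsilon\le c\sigma_r^4/(\mu r)^2$. For every $(U,V)$ and every frozen function $g$ at $(U,V)$,
\[
\|\nabla g\|>\epsilon,\quad\text{or}\quad\lambda_{\min}(\nabla^2g)\le-\frac{c\sigma_r^2}{\mu r},\quad\text{or}\quad\fn{UV^\top-\Ms}=O\Big(\frac{\epsilon\sqrt d}{\sigma_r}\Big).
\]
If $k=r$, then $f$ is $(\epsilon,\,c\sigma_r^2/(\mu r),\,O(\epsilon\sqrt d/\sigma_r^2))$-pseudo strict saddle.
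\end{enumerate}
\end{theorem}

Setting up \eqref{eq:obj} requires no knowledge of the singular values or of the size of the corruptions. Indeed, if $\alpha\mu r\le1/8$, Lemma~\ref{lem:aux} shows that $\Ms$ has norm at most $\fn{\Ms}/2$ on the support of $\Ss$. Hence $\fn{\Ms}\le2\fn{M_o}$, and $B=3\fn{M_o}$, $\lambda=(\fn{M_o}+Bd)^2$ are always valid choices.

The condition on $\alpha$ is optimal up to the constant, by a well-known example. Let $\Ms\in\R^{d\times d}$ be block diagonal, with $r$ constant blocks of side $d/(\mu r)$ and zeros elsewhere. Changing the sign of one block preserves the incoherence and the singular values, and it is a $1/(\mu r)$-sparse corruption. So no method can identify $\Ms$ when $\alpha\mu r\ge1$.

\subsection{The Balanced Objective}

Let $B_0=2\mu r\sigma_1/\sqrt{d_1d_2}$ and $\Ss\in\cS_{\alpha,B_0}$. The objective of \cite{GJZ}, for factors with $r$ columns, is
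\begin{equation}\label{eq:bal}
\fb(U,V)=\min_{S\in\cS_{\alpha,B_0}}\frac12\fn{UV^\top+S-M_o}^2+\frac18\fn{U^\top U-V^\top V}^2 .
\end{equation}
In \cite{GJZ}, the fraction allowed for $S$ must exceed that of $\Ss$ by a large constant factor. We do not need this slack, and their setting is included by letting $\alpha$ be the larger fraction. Their condition then reads $\alpha\mu r\kappa^5\le c$.

\begin{theorem}\label{thm:bal}
There is an absolute constant $c>0$ such that, if $\alpha\mu r\kappa\le c$, then 1) every local minimum of \eqref{eq:bal} is global and satisfies $UV^\top=\Ms$; 2) $\fb$ is $(\epsilon,\Omega(\sigma_r),O(\epsilon\sqrt\kappa/\sigma_r))$-pseudo strict saddle for $0<\epsilon\le\sigma_r^{3/2}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $r\ge2$, $m\ge21$, $s\ge1$ and $d\ge rms$ be integers. Put $\mu=d/(rms)$ and $\alpha=s/d$, so that $\alpha\mu r=1/m$. For every $\kappa$ with $\alpha\mu r\kappa\ge3$, there is a $\mu$-incoherent $\Ms\in\R^{d\times d}$ of rank $r$ and condition number $\kappa$ for which \eqref{eq:bal} has a local minimum that is not global, even with $\Ss=0$.
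\end{theorem}

In particular, Theorem~\ref{thm:main} could not hold without a change of objective.

\section{Framework for the Unbalanced Objective}\label{sec:framework}

We take $\lambda=1$. A frozen function of \eqref{eq:obj} has the form
\begin{equation}\label{eq:frozen}
g(U,V)=\underbrace{\tfrac12\fn{UV^\top-A}^2+\tfrac18\fn{V(U^\top U-I)}^2}_{F(U,V)}+\underbrace{\textstyle\sum_i(\|U_i\|/\rho-1)_+^4}_{Q_1(U)}+\underbrace{\fn{U-\bar U}^4}_{Q_2(U)} .
\end{equation}
Here $A=M_o-S$, and $\bar U$ is obtained from the current $U$ by truncating its singular values at $1$. The choice of $\lambda$ gives $\fn{A}\le1$ and $\fn{\Ms}\le1$. Lemmas~\ref{lem:region}, \ref{lem:first}, \ref{lem:main} and \ref{lem:local} hold for any $A$ and any $\mu$-incoherent $\Ms$ obeying these two bounds.

\begin{definition}\label{def:quantities}
At the current point $(U,V)$, let
\[
H=U^\top U,\quad J=\tfrac12(I+H),\quad T=\tfrac12(I-H),\quad E=UV^\top-\Ms,\quad D=A-\Ms .
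\]
The \textbf{error} is $e=(\fn{E}^2+\fn{VT}^2)^{1/2}$. Put $\Vs=Y\Sigma$ and $P=XX^\top$, and split $U=XC+Z$ with $C=X^\top U$ and $Z=(I-P)U$. Finally, let
\[
p=\ip{\nabla Q_1(U),U}\ge0,\qquad t=\fn{U-\bar U}.
\]
\end{definition}

The regularizer is chosen for the sake of the identity $H+T^2=J^2$, the matrix form of stereographic projection. Since $J\succeq I/2$, it gives
\begin{equation}\label{eq:key}
\fn{UL^\top}^2+\fn{LT}^2=\fn{LJ}^2\ge\tfrac14\fn{L}^2
\end{equation}
for every $L$ with $k$ columns, however ill-conditioned $U$ may be.

\paragraph{Interaction with Regularizer} The proof has three steps.
\begin{enumerate}
\item At a point with small gradient, the rows and the spectral norm of $U$ are bounded.
\item For such $U$, the perturbation $D$ is small compared with $e$.
\item If $D$ is small compared with $e$, then either there is a direction of negative curvature or $e$ is small.
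\end{enumerate}
For a gradient bound $\epsilon>0$, we write $\eta=11\epsilon\sqrt{\mu r}$. The first two steps are the following lemmas.

\begin{lemma}\label{lem:region}
If $\|\nabla g\|\le\epsilon$ and $\eta\le1/250$, then
\[
\max_i\|U_i\|\le2\rho,\qquad\fn{V}\le3,\qquad4t^3\le\eta,\qquad\|U\|\le1.1,\qquad\fn{VT}^2\le p+\eta .
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
If $\max_i\|U_i\|\le2\rho$, then $\|E\|_\Omega\le25\sqrt{\alpha\mu r}\,e$ for every $2\alpha$-sparse $\Omega$. Consequently, every minimizing $S$ in \eqref{eq:obj} satisfies $\fn{S-\Ss}\le50\sqrt{\alpha\mu r}\,e$.
\end{lemma}

For the third step, we first show that a small gradient makes several quantities much smaller than $e$. These include the contribution $p$ of the row penalty and the part $ZV^\top$ of the estimate that lies outside the true column space.

\begin{lemma}\label{lem:first}
In the setting of Lemma~\ref{lem:region}, suppose $\|D\|_{(k)}\le\delta e$ with $\delta\le1$, and let $\xi=(\delta e^2+\eta)^{1/2}$. Then $p=O(\xi^2)$, and each of
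\[
VT,\qquad ZV^\top,\qquad V(I-C^\top C),\qquad V-\Vs C
\]
is $O(\xi)$. The implied constants do not depend on $\delta$.
\end{lemma}

\paragraph{Direction of Improvement} What is left of the error comes from directions of $X$ that $U$ misses, so we move $U$ towards these. The row penalty has large radial curvature on the rows where it is active. We therefore add a correction that makes the move tangential on each such row.

\begin{definition}\label{def:direction}
Write $C=(CC^\top)^{1/2}R$ with $R\in\R^{r\times k}$ and $RR^\top=I$. Let $K=(I-CC^\top)R=R(I-C^\top C)$. The direction for $(U,V)$ is $(\Delta,W)$, where
\[
\Delta=XK-(I-P)\Theta Z,\qquad W=\Vs K,
\]
and $\Theta$ is a diagonal matrix with $\|\Theta\|\le1$ such that $\ip{U_i,\Delta_i}=0$ whenever $\|U_i\|>\rho$.
\end{definition}

We show in the appendix that $\Theta$ exists. The two terms of $\Delta$ end in the factors $I-C^\top C$ and $Z$, both of which nearly annihilate $V^\top$ by Lemma~\ref{lem:first}. So the move hardly disturbs the components that are already fitted, however large they are. This is why $\kappa$ does not enter the condition on $\alpha$.

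\begin{lemma}[Main]\label{lem:main}
There are absolute constants $\delta\in(0,0.1]$ and $c_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:hyp}
\|\nabla g\|\le\epsilon\le c_0\sigma_r^4/(\mu r)^2\qquad\text{and}\qquad\|D\|_{(k)}\le\delta e .
\end{equation}
If $\delta e^2\ge\eta$, then $\lambda_{\min}(\nabla^2g)\le-\Omega(\sigma_r^2/(\mu r))$.
\end{lemma}

\begin{lemma}\label{lem:local}
After decreasing $c_0$ if necessary, \eqref{eq:hyp} and $\delta e^2<\eta$ imply $e=O(\epsilon\sqrt d/\sigma_r)$. If moreover $k=r$, then $(U,V)$ is within distance $O(e/\sigma_r)$ of $(XR,\Vs R)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c\le\min\{c_0,(\delta/50)^2,1/2750\}$, and no larger than the implied constant in Lemma~\ref{lem:main}. Suppose $\|\nabla g\|\le\epsilon$. Since $D=\Ss-S$, Lemmas~\ref{lem:region} and \ref{lem:sparse} give $\|D\|_{(k)}\le\fn{D}\le\delta e$. Part 2 now follows from Lemmas~\ref{lem:main} and \ref{lem:local}. For the last claim in part 2, note that $f\ge0$ and $f(XR,\Vs R)=0$.

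At a local minimum, $\nabla g=0$ and $\nabla^2g\succeq0$. Lemma~\ref{lem:main} then forces $\delta e^2<\eta$ for all small $\epsilon>0$, so $e=0$. Letting $\epsilon\to0$ in Lemmas~\ref{lem:region} and \ref{lem:first} also gives $t=p=0$, so $Q(U)=0$. Hence $UV^\top=\Ms$ and $f(U,V)=0$.
\end{proof}

\section{Handling the Balanced Objective}\label{sec:balanced}

With $S$ frozen, \eqref{eq:bal} is a matrix factorization problem for $A=M_o-S$, whose landscape was determined in \cite{GJZ}. It remains to compare the best rank-$r$ approximation of $A$ with $\Ms$. The bound on its incoherence in \cite{GJZ} loses a factor $\kappa^4$. We remove this loss by bounding the left and right singular vectors in terms of each other.

\begin{lemma}\label{lem:incoherent}
Let $S,\Ss\in\cS_{\alpha,B_0}$, $A=\Ms+\Ss-S$ and $\alpha\mu r\kappa\le1/124$. Then $\|A-\Ms\|\le\sigma_r/31$, and the best rank-$r$ approximation of $A$ is $4\mu$-incoherent.
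\end{lemma}

Theorem~\ref{thm:bal} follows from this lemma. For Theorem~\ref{thm:lower}, we replace the weakest component of $\Ms$ by a spike of the opposite sign. We then show that the resulting point is cut off from the global minima by a barrier.

\begin{lemma}\label{lem:barrier}
In the setting of Theorem~\ref{thm:lower}, let $b=1/m$ and $\phi(U,V)=\det(X^\top UV^\top X)$. There is a positive semidefinite $\Ms$ with the stated parameters such that, for $\Ss=0$:
\begin{enumerate}
\item some $(U_0,V_0)$ satisfies $\phi<0$ and $2\fb\le1-\frac52b+b^2$;
\item every $(U,V)$ with $\phi=0$ satisfies $2\fb\ge1-2b-9b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $\fb$ is continuous. It is also coercive, because $S$ is bounded and
\[
\fn{U^\top U+V^\top V}^2=\fn{U^\top U-V^\top V}^2+4\fn{UV^\top}^2.
\]
So $\fb$ attains its minimum over $\mathcal C=\{\phi\le0,\ \fb\le\fb(U_0,V_0)\}$ at some point $x$. Since $b<1/20$, Lemma~\ref{lem:barrier} gives $\phi(x)<0$. Every point near $x$ therefore lies in $\mathcal C$ or has value greater than $\fb(U_0,V_0)$. Thus $x$ is a local minimum. It is not global: at a global minimum $\fb=0$, whereas we now show that $\fb(x)>0$ for a suitable choice of $x$.

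Restrict the minimization to the connected component $\mathcal C_0$ of $\mathcal C$ containing $(U_0,V_0)$. The set $\mathcal C$ is compact and semialgebraic, so it has finitely many components, all compact. The argument above therefore shows that a minimizer $x$ over $\mathcal C_0$ is again a local minimum with $\phi(x)<0$. Finally, Lemma~\ref{lem:zero} in the appendix shows that $\fb=0$ implies $UV^\top=\Ms$, and hence $\phi>0$. So $\fb(x)>0$.
\end{proof}

\section{Runtime}\label{sec:runtime}

We now make Corollary~\ref{cor:informal} precise. Consider the following local search with thresholds $\epsilon$ and $\gamma$. At the current point, compute a frozen function $g$. If $\|\nabla g\|>\epsilon$, take a gradient step. Otherwise, if $\lambda_{\min}(\nabla^2g)\le-\gamma$, take a step along a corresponding eigenvector. If neither holds, stop. As observed in \cite{GJZ}, an optimal $S$ can be found in polynomial time by weighted bipartite matching with degree bounds. The matrix $\bar U$ is found by an SVD of $U$.

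\begin{corollary}\label{cor:runtime}
In the setting of Theorem~\ref{thm:main} with $\lambda=1$, start from any point of norm at most $R_0$, and let $\zeta>0$. With suitable thresholds and step sizes, the search stops after $\mathrm{poly}(R_0,d,1/\sigma_r,1/\zeta)$ iterations at a point with $\fn{UV^\top-\Ms}\le\zeta$.
\end{corollary}

The conditioning of $\Ms$ thus affects the running time, through the normalized value of $\sigma_r$, but not the number of corruptions that can be tolerated.

\section{Conclusions}

Factorized robust PCA has a benign landscape at the exact rank up to the optimal order of adversarial corruption, provided that one factor is pushed towards orthonormality in the directions used by the other. With the balanced objective \eqref{eq:bal}, exactly one power of the condition number is lost.

We have not optimized the constant $c$ or the polynomial in the running time. Two questions that we leave open are whether the number of iterations can be made logarithmic in $\kappa$, and whether Theorem~\ref{thm:main} extends to data that are both corrupted and sparsely sampled.

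\appendix

\section{Proofs for the Unbalanced Objective}

By \eqref{eq:key}, $F=\frac12\fn{A}^2-\ip{A,UV^\top}+\frac12\fn{VJ}^2$. Write $\Xi=V^\top V$. At the current point, the gradients of \eqref{eq:frozen} are
\begin{equation}\label{eq:grad}
G_V=VJ^2-A^\top U,\qquad G_U=-AV+U\sym(\Xi J)+\Lambda U+U\Psi .
\end{equation}
Here $\Lambda U=\nabla Q_1$ and $U\Psi=\nabla Q_2=4t^2(U-\bar U)$. With $s_i=\|U_i\|/\rho$, the matrix $\Lambda$ is diagonal, with $\Lambda_{ii}=4(s_i-1)^3/(\rho^2s_i)$ if $s_i>1$ and $\Lambda_{ii}=0$ otherwise. Hence
\[
p=\sum_i\Lambda_{ii}\|U_i\|^2=4\sum_i(s_i-1)_+^3s_i .
\]
Also $\Psi=4t^2\psi(H)\succeq0$, where $\psi(x)=1-x^{-1/2}$ for $x>1$ and $\psi(x)=0$ otherwise. The matrices $H,J,T,\Psi$ commute, and $J+T=I$. We call row $i$ \emph{heavy} if $s_i>1$.

\subsection{The Regularizer and the Sparse Estimate}

\begin{proof}[Proof of Lemma~\ref{lem:region}]
We have $\|UJ^{-1}\|\le1$ and $\|J^{-1}\|\le2$. From $VJ=A^\top UJ^{-1}+G_VJ^{-1}$ we get $\fn{VJ}\le1+2\epsilon\le1.1$, and so $\fn{V}\le3$.

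Let $\Gamma$ be a symmetric matrix that is a function of $H$. In the combination below, the terms containing $A$ cancel. Since $H-J=-T$, \eqref{eq:grad} gives
\begin{equation}\label{eq:id1}
\ip{G_U,U\Gamma}-\ip{G_V,V\Gamma}=-\tr(\Xi JT\Gamma)+\ip{U^\top\Lambda U,\Gamma}+\tr(H\Psi\Gamma).
\end{equation}
For $\|\Gamma\|\le1$, the left side is at most $\epsilon(\fn{U}+\fn{V})$. We make three choices of $\Gamma$.

First take $\Gamma=I$, and let $s=\max_is_i$. Then $\fn{U}\le4s\sqrt{\mu r}$, and $T\preceq J$ gives
\[
4(s-1)_+^3s\le p\le\fn{VJ}^2+\epsilon(4s\sqrt{\mu r}+3)\le1.3+s .
\]
This forces $s\le2$. Consequently
\begin{equation}\label{eq:size}
\fn{U}\le8\sqrt{\mu r},\qquad\epsilon(\fn{U}+\fn{V})\le\eta .
\end{equation}

Next take $\Gamma=\Pi$, the spectral projector of $H$ onto its eigenvalues greater than $1$. All three terms on the right of \eqref{eq:id1} are nonnegative, and $\Psi\Pi=\Psi$. If $u_l$ are the singular values of $U$, then $t^2=\sum_l(u_l-1)_+^2$, and we obtain
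\[
\eta\ge\tr(H\Psi)=4t^2\sum_lu_l(u_l-1)_+\ge4t^3 .
\]
Thus $t\le0.1$ and $\|U\|\le1+t\le1.1$.

Finally take $\Gamma=2\Pi-I$, so that $-T\Gamma=|T|$. The second term on the right of \eqref{eq:id1} is at least $-p$, and the third is nonnegative. As $|T|\preceq J$, we conclude that $\fn{VT}^2\le\tr(\Xi J|T|)\le p+\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $L=(I-YY^\top)V$. Since $\Ms(I-YY^\top)=0$, we have
\[
E=(EY)Y^\top+UL^\top,\qquad UL^\top=E(I-YY^\top).
\]
By \eqref{eq:key}, $\frac14\fn{L}^2\le\fn{E}^2+\fn{VT}^2=e^2$. The rows of $U$ have norm at most $8\sqrt{\mu r/d_1}$. Applying Lemma~\ref{lem:aux}(1) to both terms of $E$ gives
\[
\|E\|_\Omega\le\sqrt{2\alpha\mu r}\,(\fn{EY}+8\fn{L})\le17\sqrt{2\alpha\mu r}\,e\le25\sqrt{\alpha\mu r}\,e .
\]
The bound on $S-\Ss$ follows from Lemma~\ref{lem:aux}(2).
\end{proof}

\subsection{First Order Condition}

By incoherence, $\|(PL)_i\|\le\frac\rho4\|L\|$ for every matrix $L$. As $\|U\|\le1.1$, every heavy row satisfies
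\begin{equation}\label{eq:heavy}
\ip{U_i,Z_i}\ge\|U_i\|\Big(\|U_i\|-\frac{1.1\rho}4\Big)\ge0.7\|U_i\|^2,\qquad\|Z_i\|\le1.3\|U_i\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $\Gamma=Z^\top Z=U^\top Z$. This matrix need not commute with $H$. We test the gradient in the direction $(Z+U\Gamma,-V\Gamma)$ and compute the contributions of the terms of \eqref{eq:grad} separately.

The terms containing $A$ contribute $-\ip{A,ZV^\top}=-\ip{D,ZV^\top}$, because $X^\top Z=0$. Since $U^\top(Z+U\Gamma)=2J\Gamma$, the other terms coming from $F$ contribute
\[
\tr\big((\Xi J+J\Xi)J\Gamma\big)-\tr(\Xi J^2\Gamma)=\tr(J\Xi J\Gamma)=\fn{ZJV^\top}^2 .
\]
The row penalty contributes $\ip{\Lambda U,Z}+\ip{U^\top\Lambda U,\Gamma}\ge0.7p$, by \eqref{eq:heavy} and $\Gamma\succeq0$. The last penalty contributes $\tr(\Psi\Gamma)+\tr(\Psi H\Gamma)\ge0$.

By \eqref{eq:size} and $\|\Gamma\|\le1.21$, the sum of these contributions is at most $3\eta$. The matrix $ZV^\top=(I-P)E$ has rank at most $k$ and Frobenius norm at most $e$. Therefore
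\[
\fn{ZJV^\top}^2+0.7p\le\delta e^2+3\eta\le3\xi^2 .
\]
So $p=O(\xi^2)$, and Lemma~\ref{lem:region} gives $VT=O(\xi)$. Using $J+T=I$ and $H=C^\top C+Z^\top Z$, we get
\[
ZV^\top=ZJV^\top+Z(VT)^\top=O(\xi),\qquad V(I-C^\top C)=2VT+VZ^\top Z=O(\xi).
\]
Finally, $A^\top U=\Vs C+D^\top U$ and $I-J^2=T(I+J)$. Since $\delta e\le\xi$ and $\epsilon\le\xi$, \eqref{eq:grad} gives
\[
V-\Vs C=VT(I+J)+D^\top U+G_V=O(\xi).\qedhere
\]
\end{proof}

\subsection{Second Order Condition}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We choose $\delta$ first and $c_0\le1/2750$ afterwards. The implied constants depend on neither. Lemmas~\ref{lem:region} and \ref{lem:first} apply, with $e>0$ and $\xi\le\sqrt{2\delta}\,e$. Put $w=\fn{W}=\fn{\Vs(I-CC^\top)}$.

\medskip\noindent\textbf{Step 1: the size of $W$.} By Lemma~\ref{lem:first},
\[
E=X(CV^\top-(\Vs)^\top)+ZV^\top=-X(I-CC^\top)(\Vs)^\top+O(\xi).
\]
Together with $VT=O(\xi)$, this gives $|w-e|=O(\xi)$. For small $\delta$ we thus have $w\ge e/2$ and
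\begin{equation}\label{eq:xi}
\xi=O(\sqrt\delta\,w).
\end{equation}
The same lemma gives
\[
\Vs(I-CC^\top)C=\Vs C(I-C^\top C)=V(I-C^\top C)+O(\xi)=O(\xi).
\]
If all $r$ singular values of $C$ were at least $1/2$, the left side would have norm at least $w/2$. For small $\delta$ this contradicts \eqref{eq:xi}. Hence $\|I-CC^\top\|\ge3/4$, and $w\ge\frac34\sigma_r$.

\medskip\noindent\textbf{Step 2: existence of $\Theta$.} Set $\Theta_{ii}=0$ on rows that are not heavy. On heavy rows, the condition $\ip{U_i,\Delta_i}=0$ reads
\[
\Theta_{ii}=\frac{\ip{U_i,(XK+P\Theta Z)_i}}{\ip{U_i,Z_i}} .
\]
We have $\|K\|\le1$, so $\|(XK)_i\|\le\rho/4$. Also $\|(P\Theta Z)_i\|\le1.1\|\Theta\|\rho/4$. By \eqref{eq:heavy}, the denominator is at least $0.7\rho\|U_i\|$. The right side therefore defines an affine map of the diagonal of $\Theta$ whose constant term and linear part both have $\ell_\infty$ norm at most $0.4$. This contraction has a fixed point with $\|\Theta\|\le0.4/0.6<1$.

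For this choice, $\|\Delta\|\le2.1$ and $\fn{\Delta}^2\le r+\fn{U}^2=O(\mu r)$. On heavy rows,
\[
\|\Delta_i\|\le2.1\rho/4+\|Z_i\|\le2\|U_i\|.
\]
The function $Q_1$ is radial in each row, its Hessian vanishes on rows that are not heavy, and $\Delta_i\perp U_i$ on heavy rows. So its second derivative along $\Delta$ is
\begin{equation}\label{eq:q1}
\sum_i\Lambda_{ii}\|\Delta_i\|^2\le4p=O(\xi^2).
\end{equation}

\medskip\noindent\textbf{Step 3: the curvature.} Let $J'=\sym(U^\top\Delta)$. Along $U+\tau\Delta$, the matrix $J$ becomes $J+\tau J'+\frac{\tau^2}2\Delta^\top\Delta$. The second derivative of $F$ along $(\Delta,W)$ is therefore
\begin{equation}\label{eq:hess}
-2\ip{A^\top\Delta,W}+\fn{WJ+VJ'}^2+2\ip{VJJ',W}+\ip{VJ\Delta^\top,V\Delta^\top}.
\end{equation}
By Lemma~\ref{lem:first} and $U^\top(I-P)=Z^\top$,
\begin{align*}
\Delta V^\top&=XR(I-C^\top C)V^\top-(I-P)\Theta ZV^\top=O(\xi),\\
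VU^\top\Delta&=V(I-C^\top C)C^\top R-VZ^\top\Theta Z=O(\xi).
\end{align*}
Hence $VJ'=O(\xi)$. As $VJ=V+O(\xi)$, both $VJJ'$ and $VJ\Delta^\top$ are $O(\xi)$ too. Moreover,
\[
A^\top\Delta=\Vs K+D^\top\Delta=W+O(\xi),\qquad\|J\|^2\le1.105^2\le1.23 .
\]
By \eqref{eq:xi}, \eqref{eq:q1} and \eqref{eq:hess}, the second derivative of $F+Q_1$ is at most
\[
-2w^2+1.23w^2+O(\xi w+\xi^2)\le-w^2/2
\]
once $\delta$ is small enough. We now fix $\delta$.

The Hessian of $Q_2$ has norm at most $12t^2=O(\eta^{2/3})=O(c_0^{2/3}\sigma_r^2/(\mu r))$, where we used $\sigma_r\le1$. Thus
\[
\lambda_{\min}(\nabla^2g)\le-\frac{w^2}{2(\fn{\Delta}^2+w^2)}+O\Big(\frac{c_0^{2/3}\sigma_r^2}{\mu r}\Big).
\]
Since $w\ge\frac34\sigma_r$ and $\fn{\Delta}^2=O(\mu r)$, the first term is $-\Omega(\sigma_r^2/(\mu r))$. Taking $c_0$ small finishes the proof.
\end{proof}

\subsection{Points with Small Error}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
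Now $\xi^2\le2\eta$, so $p=O(\eta)$. We have $\fn{\Lambda U}\le\sum_i\Lambda_{ii}\|U_i\|\le p/\rho$ and $\fn{U\Psi}=4t^3\le\eta$. Hence
\begin{equation}\label{eq:gradF}
\|\nabla F\|\le\epsilon+p/\rho+\eta=O(\epsilon\sqrt d).
\end{equation}

We next find a nearby point with zero error. We have
\[
V=VH+2VT=\Vs C+E^\top U+2VT=\Vs C+O(e).
\]
Substituting this into $E^\top X=VC^\top-\Vs$ gives $\Vs(I-CC^\top)=O(e)$. Since
\[
R-C=(I-CC^\top)\big(I+(CC^\top)^{1/2}\big)^{-1}R,
\]
we get $\Vs(R-C)=O(e)$. So $R-C=O(e/\sigma_r)$ and $V=\Vs R+O(e)$. Then $ZR^\top(\Vs)^\top=ZV^\top+O(e)=O(e)$, and so $ZR^\top=O(e/\sigma_r)$. Define
\[
U^\circ=XR+Z(I-R^\top R),\qquad V^\circ=\Vs R,\qquad h=(U-U^\circ,\,V-V^\circ).
\]
As $U-U^\circ=X(C-R)+ZR^\top R$, we have $\|h\|=O(e/\sigma_r)$. If $k=r$, then $U^\circ=XR$, which proves the second claim.

Let $\Phi(U,V)=(UV^\top-\Ms,\ \frac12V(I-U^\top U))$, so that $\|\Phi\|=e$ and $F=\frac12\|\Phi-(D,0)\|^2$. We have $U^\circ(V^\circ)^\top=\Ms$ and $V^\circ(U^\circ)^\top U^\circ=(\Ms)^\top U^\circ=V^\circ$. Thus $\Phi(U^\circ,V^\circ)=0$. All four factors have spectral norm $O(1)$, so Taylor's theorem at $(U,V)$ gives
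\[
\|\Phi'h-\Phi\|=O(\|h\|^2)=O(e^2/\sigma_r^2)\le e/10 .
\]
The last step holds for small $c_0$, because $e^2<\eta/\delta\le11c_0\sigma_r^4/\delta$. The first component of $\Phi'h$ has rank at most $2k$, and $\|D\|_{(2k)}\le2\|D\|_{(k)}$. Therefore
\[
\ip{\nabla F,h}=\ip{\Phi-(D,0),\Phi'h}\ge0.9e^2-2.2\delta e^2\ge e^2/2 .
\]
With \eqref{eq:gradF} and $\|h\|=O(e/\sigma_r)$, this gives $e=O(\epsilon\sqrt d/\sigma_r)$.
\end{proof}

\section{Proofs for the Balanced Objective}

\subsection{No Spurious Local Minima Below the Threshold}

\begin{proof}[Proof of Lemma~\ref{lem:incoherent}]
The rows of $D=\Ss-S$ have $\ell_1$ norm at most $2\alpha d_2B_0$, and its columns have $\ell_1$ norm at most $2\alpha d_1B_0$. So
\[
\|D\|\le\tau:=2\alpha\sqrt{d_1d_2}\,B_0=4\alpha\mu r\sigma_1\le\sigma_r/31 .
\]
Let $\hat X\hat\Sigma\hat Y^\top$ be the rank-$r$ truncated SVD of $A$, and let $q=\tau/\sigma_r(A)\le1/30$. Then
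\[
\hat X=\Ms\hat Y\hat\Sigma^{-1}+D\hat Y\hat\Sigma^{-1}.
\]
The second term has spectral norm at most $q$. So the first has spectral norm at most $1+q$, and its columns lie in the span of $X$. Put $u=\sqrt{d_1}\max_i\|\hat X_i\|$ and $v=\sqrt{d_2}\max_j\|\hat Y_j\|$. We bound the rows of the first term by incoherence, and those of the second by the $\ell_1$ norms of the rows of $D$. This gives
\[
u\le(1+q)\sqrt{\mu r}+qv .
\]
The same holds with $u$ and $v$ exchanged. Hence $\max\{u,v\}\le\frac{1+q}{1-q}\sqrt{\mu r}\le2\sqrt{\mu r}$.
\end{proof}

A \emph{balanced factorization} of a rank-$r$ matrix with SVD $\hat X\hat\Sigma\hat Y^\top$ is a pair $(\hat X\hat\Sigma^{1/2}R,\hat Y\hat\Sigma^{1/2}R)$ with $R$ orthogonal. We quote two facts.

\begin{lemma}[{\cite[Lemma 6 and Appendices B.2 and F]{GJZ}}]\label{lem:quoted}
1) Suppose $\sigma_r(A)>0$ and $\sigma_r(A)\ge30\sigma_{r+1}(A)$. If the gradient of $\frac12\fn{UV^\top-A}^2+\frac18\fn{U^\top U-V^\top V}^2$ has norm at most $\epsilon$, then either its Hessian has an eigenvalue at most $-\Omega(\sigma_r(A))$, or $(U,V)$ is within distance $O(\epsilon/\sigma_r(A))$ of a balanced factorization of the best rank-$r$ approximation of $A$.

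2) Every balanced factorization of a rank-$r$ matrix $\hat M$ is within distance $O(\fn{\hat M-\Ms}/\sqrt{\sigma_r})$ of a balanced factorization of $\Ms$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Freeze a minimizing $S$, and let $D=\Ss-S$ and $A=\Ms+D$. By Lemma~\ref{lem:incoherent} and Weyl's inequality, $\sigma_r(A)\ge\frac{30}{31}\sigma_r\ge30\sigma_{r+1}(A)$. Suppose the gradient has norm at most $\epsilon$ and the negative curvature alternative of Lemma~\ref{lem:quoted}(1) fails. Then $(U,V)$ is within $O(\epsilon/\sigma_r)$ of a balanced factorization of the truncated SVD $\hat M=\hat X\hat\Sigma\hat Y^\top$ of $A$. As $\epsilon\le\sigma_r^{3/2}$, this gives $UV^\top-\hat M=O(\epsilon\sqrt{\sigma_1}/\sigma_r)$.

Let $\hat E=\hat M-\Ms$. Since $\fn{\hat M-A}\le\fn{\Ms-A}$, we have $\fn{\hat E}\le2\fn{D}$. Also
\[
\hat E=\hat EYY^\top+\hat X\hat X^\top\hat E(I-YY^\top).
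\]
Lemmas~\ref{lem:incoherent} and \ref{lem:aux}(1) thus give $\|\hat E\|_\Omega\le3\sqrt{2\alpha\mu r}\fn{\hat E}$ for every $2\alpha$-sparse $\Omega$. By Lemma~\ref{lem:aux}(2),
\[
\fn{D}\le12\sqrt{2\alpha\mu r}\,\fn{D}+O(\epsilon\sqrt{\sigma_1}/\sigma_r).
\]
For small $c$, both $D$ and $\hat E$ are therefore $O(\epsilon\sqrt{\sigma_1}/\sigma_r)$. By Lemma~\ref{lem:quoted}(2), $(U,V)$ is within $O(\epsilon\sqrt\kappa/\sigma_r)$ of a balanced factorization of $\Ms$, which is a global minimum. This proves part 2. Letting $\epsilon\to0$ proves part 1.
\end{proof}

\subsection{Spurious Local Minima Above the Threshold}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $n=ms$. Take $r$ disjoint blocks of $n$ coordinates, and let the columns of $X=[X',x]$ be their normalized indicator vectors, with $x$ belonging to the last block. Put
\[
\Ms=\kappa X'X'^\top+xx^\top .
\]
The rows of $X$ have squared norm at most $1/n=\mu r/d$. We have $B_0=2\kappa/n$ and $\kappa b\ge3$. A matrix $S\in\cS_{\alpha,B_0}$ has at most $s=bn$ nonzero entries in each row and column, so $\|S\|\le sB_0=2\kappa b$.

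\medskip\noindent\textbf{Part 1.} Split the last block into $m$ groups of size $s$, with normalized indicators $a_1,\dots,a_m$. Then $x=\sqrt b\sum_la_l$. Let
\[
z=4a_1-b\sum_{l\ge2}a_l,\qquad U_0=[\sqrt\kappa X',\ z/2],\qquad V_0=[\sqrt\kappa X',\ -z/2].
\]
The balancing term vanishes. Since $\ip{z,x}=\sqrt b\,(3+b)$, we have $\phi=-\kappa^{r-1}\ip{z,x}^2/4<0$.

In the orthonormal system $(a_l)$, the matrix $\Ms-U_0V_0^\top=xx^\top+zz^\top/4$ has $(1,1)$ entry $4+b$. The other entries of its first row and column are $0$, and all remaining entries equal $b+b^2/4$. Let $S$ be its diagonal part in this system. Then $S$ has $s$ nonzero entries in each row and column of the last block, and $\|S\|_\infty=(4+b)/s\le B_0$. So $S$ is feasible, and
\begin{align*}
2\fb(U_0,V_0)&\le(m-1)(m-2)\Big(b+\frac{b^2}4\Big)^2=(1-2b)(1-b)\Big(1+\frac b4\Big)^2\\
&\le(1-2b)\Big(1-\frac b2\Big)=1-\frac52b+b^2 .
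\end{align*}

\medskip\noindent\textbf{Part 2.} Since $\fb(U,V)=\fb(V,U)$, we may assume $\det(X^\top U)=0$. We may also assume $2\fb\le1$. Let $S$ be a minimizer in \eqref{eq:bal}.

There is an $r$-dimensional subspace $\mathcal U$ that contains the columns of $U$ and a unit vector $v$ with $X^\top v=0$. Indeed, if $U$ has rank $r$, its column space contains such a vector, and otherwise one can be added. Let $\Pi$ be the projector onto $\mathcal U^\perp$. Then $\|\Pi(\Ms-S)\|\le1$, and $\Ms X'=\kappa X'$ gives
\[
\|\Pi X'\|\le(1+2\kappa b)/\kappa\le3b<1 .
\]
So the $r-1$ columns of $(I-\Pi)X'$ are independent. They are orthogonal to $v$, and together with $v$ they span $\mathcal U$.

Fix a column $j$ in the last block. Let $\Omega_j$ be the support of that column of $S$, and let $h_j=\sum_{i\in\Omega_j}v_i^2$. Column $j$ of $\sqrt n\,(UV^\top-\Ms)$ has the form
\[
(X'y-x+\theta v)-\Pi X'y,\qquad y\in\R^{r-1},\ \theta\in\R .
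\]
The matrix $[X',x,v]$ has orthonormal columns, and its rows in $\Omega_j$ have total squared norm at most $b+h_j$. Put $q_j=1-b-h_j$. If $q_j\ge9b^2$, the norm of the displayed vector outside $\Omega_j$ is at least
\[
\sqrt{q_j}\sqrt{1+\|y\|^2}-3b\|y\|\ge\sqrt{q_j-9b^2},
\]
by the Cauchy--Schwarz inequality. So in every case its squared norm outside $\Omega_j$ is at least $q_j-9b^2$. Each row lies in at most $bn$ of the sets $\Omega_j$, so $\sum_jh_j\le bn$. Summing over the $n$ columns of the last block gives
\[
2\fb(U,V)\ge\frac1n\sum_j(1-b-h_j-9b^2)\ge1-2b-9b^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:zero}
In the instance above, $\fb(U,V)=0$ implies $UV^\top=\Ms$.
\end{lemma}

\begin{proof}
We have $UV^\top=\Ms-S$ for some feasible $S$, and this matrix has rank at most $r$. We first find a nonsingular $r\times r$ submatrix of it and then use the rank bound, arguing column by column.

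Let $\mathcal U$ be an $r$-dimensional subspace containing the columns of $U$, let $\Pi$ project onto $\mathcal U^\perp$, and let $P=XX^\top$. As above, $\|\Pi X'\|\le3b$. So $\mathcal U$ is the orthogonal sum of the span of $(I-\Pi)X'$ and of a unit vector $v$, and $X'^\top v=0$. Let $x_l$ be any column of $X$, and suppose $a=\Pi x_l\ne0$. For each column $j$ in block $l$, we have $\Pi(\Ms-S)_{\cdot j}=0$. Hence $a=\Pi y_j$ for a nonzero vector $y_j$ supported on $\Omega_j$. Thus $y_j$ lies in $\mathcal U\oplus\mathrm{span}(a)$.

A unit vector in the span of $(I-\Pi)X'$ has norm at most $\sqrt b+3b$ on $\Omega_j$. Indeed, its distance from the span of $X'$ is at most $3b$, and the rows of $X'$ in $\Omega_j$ have total squared norm at most $b$. Projecting $y_j/\|y_j\|$ on the three orthogonal summands gives
\[
1\le(\sqrt b+3b)^2+\sum_{i\in\Omega_j}v_i^2+\sum_{i\in\Omega_j}a_i^2/\|a\|^2 .
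\]
Averaging over the $n$ columns of block $l$ gives $1\le(\sqrt b+3b)^2+2b$, which is false for $b\le1/21$. So $\Pi X=0$, and $\mathcal U$ is the span of $X$. It follows that $S=PS$. Every nonzero vector in the span of $X$ has at least $n>s$ nonzero entries, so $S=0$.
\end{proof}

\section{Robust PCA with Noise}\label{app:noise}

Suppose now that $M_o=\Ms+\Ss+N$, with $\Ss\in\cS_{\alpha,B}$ and $N$ arbitrary. In addition to the earlier condition on $\lambda$, we require $\lambda\ge\fn{\Ms}^2$, which was automatic for $N=0$.

\begin{theorem}
There is an absolute constant $c>0$ such that, if $\alpha\mu r\le c$ and $k\ge r$, every local minimum of \eqref{eq:obj} satisfies
\[
\fn{UV^\top-\Ms}=O(\nu),\qquad\nu=\sqrt k\,\|N\|+\max_{\Omega\ 2\alpha\text{-sparse}}\|N\|_\Omega .
\]
\end{theorem}

\begin{proof}
Normalize $\lambda=1$ and freeze a minimizing $S$, so that $D=\Ss-S+N$. Lemma~\ref{lem:region}, the first claim of Lemma~\ref{lem:sparse} and Lemma~\ref{lem:aux}(2) give, for small $c$,
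\[
\|D\|_{(k)}\le50\sqrt{\alpha\mu r}\,e+2\nu\le\delta e/2+2\nu .
\]
If $e>4\nu/\delta$, then $\|D\|_{(k)}\le\delta e$. Lemma~\ref{lem:main}, with $\epsilon$ small enough, then gives a negative eigenvalue of $\nabla^2g$. This is impossible at a local minimum, so $e\le4\nu/\delta$.
\end{proof}

\section{Proof for Running Time}

\begin{proof}[Proof of Corollary~\ref{cor:runtime}]
The initial value $f_0$ is at most $\mathrm{poly}(R_0,d)$. On the set $\{f\le f_0\}$ we have $\fn{U}\le\sqrt d+f_0^{1/4}$ and, by \eqref{eq:key}, $\fn{V}\le2(1+\sqrt{2f_0})$. So on the unit neighborhood of this set, the first three derivatives of every function \eqref{eq:frozen} are bounded by some $\ell=\mathrm{poly}(R_0,d)\ge1$.

Let $\gamma=c\sigma_r^2/(\mu r)$, and let $\epsilon$ be a small constant times $\min\{\sigma_r^4/(\mu r)^2,\ \zeta\sigma_r/\sqrt d\}$. If $\|\nabla g\|>\epsilon$, the step $-\nabla g/\ell$ decreases $g$ by at least $\epsilon^2/(2\ell)$. If $\lambda_{\min}(\nabla^2g)\le-\gamma$, take a step of length $\gamma/\ell$ along the eigenvector, with the sign that makes its inner product with $\nabla g$ nonpositive. This decreases $g$ by at least $\gamma^3/(3\ell^2)$. Both steps have length at most $1$.

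Since $f\le g$ with equality at the current point, $f$ decreases at least as much as $g$. As $f\ge0$, the search stops after polynomially many iterations. At that point Theorem~\ref{thm:main} gives $\fn{UV^\top-\Ms}\le\zeta$.
\end{proof}

\section{Auxiliary Inequalities}

\begin{lemma}\label{lem:aux}
1) Let $\Omega$ be $2\alpha$-sparse, $L\in\R^{d_1\times k}$ and $L'\in\R^{d_2\times k}$. If every row of $L$ has norm at most $a\sqrt{\mu r/d_1}$, then $\|LL'^\top\|_\Omega\le a\sqrt{2\alpha\mu r}\,\fn{L'}$. The same holds with the two sides exchanged.

2) Let $M_o=\Ms+\Ss+N$ with $\Ss\in\cS_{\alpha,B}$. Let $S$ minimize $\fn{M+S-M_o}$ over $\cS_{\alpha,B}$, and let $\Omega$ be the union of the supports of $S$ and $\Ss$. Then $\Omega$ is $2\alpha$-sparse and $\fn{S-\Ss}\le2\|M-\Ms-N\|_\Omega$.
\end{lemma}

\begin{proof}
1) Each column of $\Omega$ has at most $2\alpha d_1$ elements, so
\[
\|LL'^\top\|_\Omega^2\le\sum_j\|L'_j\|^2\sum_{i:(i,j)\in\Omega}\|L_i\|^2\le2\alpha a^2\mu r\fn{L'}^2.
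\]

2) Let $G=M-\Ms-N$. Since $\Ss$ is feasible, $\fn{G+S-\Ss}\le\fn{G}$. Expanding the square gives
\[
\fn{S-\Ss}^2\le2\ip{G,\Ss-S}\le2\|G\|_\Omega\fn{S-\Ss}.\qedhere
\]
\end{proof}

\end{document}
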